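# A Constant-Factor Approximation for Location Routing with Mixed Fleets and Costly Cross-Docks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *cross-dock* is a facility where goods change vehicles, so that large vehicles can cover the long distances and small ones can visit the clients. We study location routing with any number of vehicle types, each with its own capacity and cost per distance. Goods may change vehicles arbitrarily often, but only at open cross-docks. Every depot and cross-dock has an opening cost and a handling cost per unit. We give a deterministic constant-factor approximation algorithm for this problem. The constant is large, but it depends neither on the fleet nor on the number of transfers.

The model assumes metric distances, one commodity with split deliveries, uncapacitated facilities, no fixed charge per tour, and an unlimited supply of every vehicle type at every facility. If facilities may exclude vehicle types, no constant factor is possible unless $P=NP$. We also determine the value of cross-docking in the model of Harks, König and Matuschke, which has one vehicle type, one transfer and split deliveries. Forbidding cross-docking there raises the optimal cost by a factor of at most $3/2$, and this bound is tight.

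## 1 Introduction

Goods in a distribution network often travel on several vehicles. A large truck is cheap per unit of load but expensive per mile, while the opposite is true of a van. A planner can combine the two by transferring goods between them. Transfers require facilities, however, and every unit that passes through a facility has to be handled. The choices of depots, transfer points, vehicles and tours therefore depend on one another.

Harks, König and Matuschke (2013) gave the first constant-factor approximation for *capacitated location routing* (CLR), in which one opens depots and serves clients by tours of identical vehicles. They also treated a variant with free cross-docking at client locations, and left two questions about it. Can one obtain approximation algorithms when cross-docking has a cost and is confined to given facilities? And how much can cross-docking save? They also named heterogeneous fleets as an extension in which their guarantee might be lost.

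For identical vehicles, the first question has an easy answer. By Corollary 5.7 of their paper, one loses only a constant factor by ignoring cross-docking. The question becomes substantial when vehicles differ.

Consider $n^2$ clients of unit demand, each joined by an edge of length $1$ to a point at distance $n$ from the depot. Vans have capacity $1$ and cost $1$ per distance. Trucks have capacity $n^2$ and cost $n$ per distance. With a free cross-dock at the central point, one truck and $n^2$ vans serve all clients at cost $4n^2$. Without it, each client costs at least $2n$, whether it is visited by a truck or supplied by vans, for a total of at least $2n^3$. Thus we can neither ignore cross-docks nor pretend that they are available everywhere.

This leads to *mixed-fleet location routing with cross-docks* (MLR). We are given clients, potential depots and potential cross-docks in a metric space, together with a list of vehicle types. A tour of any type may start at any open facility and deliver to clients and open cross-docks. Goods originate at depots, so a cross-dock must receive what it sends out. We pay for opening facilities, for each unit that leaves a facility, and for the distance driven. No echelons are prescribed. The solution itself decides how often, and where, goods change vehicles.

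### 1.1 Previous Results

**Location Routing.** The factor $4.38$ of Harks et al. (2013) for CLR was improved by Zhao et al. (2025). For depots with hard capacities, Carrasco Heine et al. (2023) gave a bifactor approximation. Zhao and Xiao (2026a) obtained a constant factor for split deliveries when every depot can fill a vehicle. All of these results concern one vehicle type. Routing through intermediate facilities has a large computational literature; see Cuda et al. (2015) for a survey, and Friedrich and Elbert (2021) for a model with mixed fleets and transfer fees. We know of no earlier constant-factor approximation for MLR.

**Buy-at-Bulk Network Design.** If there is a free cross-dock at every point, MLR agrees up to a factor of two with *buy-at-bulk facility location*, where vehicle types correspond to cable types. For a single sink, constant factors are due to Guha et al. (2009) and Talwar (2002). With opening costs and $K$ cable types, Ravi and Sinha (2006) and Friggstad et al. (2019) obtained factors $O(K)$. The first constant, a randomized $174$-approximation, was found recently by Zhao and Xiao (2026b). This is the closest result to ours.

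In these problems, flow can be regrouped and moved to another cable type at every vertex for free. The example above shows that this freedom can change the optimum by an unbounded factor. Location-dependent fixed and per-unit costs do occur in the *cost-distance* problem, which admits a logarithmic factor (Meyerson et al., 2008). That problem has no constant-factor approximation unless $NP\subseteq \mathrm{DTIME}(n^{O(\log\log\log n)})$ (Chuzhoy et al., 2008).

**The Value of Cross-Docking.** Harks et al. (2013) bound the ratio between the optima without and with cross-docking by $4.38$, and give an example with ratio $6/5$. Related worst-case comparisons are due to Archetti et al. (2006) for split deliveries, and to Bertazzi and Ohlmann (2021) for direct routes with a bounded number of stops versus routing through a cross-dock.

### 1.2 Our contribution and structure of the paper

In Section 2 we prove that MLR, as defined in Problem 2.1, has a deterministic approximation algorithm with factor $80\,000$. We have not tried to optimize this number. The algorithm rounds a linear program and builds a system of trees for each vehicle type.

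The main difficulty is that goods can enter a tree only at a facility. Different clients accept different trade-offs between the distance to this facility and its handling cost, and we cannot pay for connecting the preferred facility of every client. We resolve this by giving each client *additional* transfers, whose costs decrease geometrically. Afterwards, the handling cost that a client pays to enter a tree is bounded in terms of its location and the type of the tree alone. Nearby clients can then share their entry points.

Section 3 extends the result to concave facility costs, soft capacities, penalties and groups, where in the last case the factor grows with the size of the largest group. It also shows that the problem becomes as hard as set cover if facilities may exclude vehicle types. Section 4 answers the second question of Harks et al.: in their model, the worst-case ratio is exactly $3/2$. Section 5 lists open problems.

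## 2 Approximation Algorithm for Mixed-Fleet Location Routing

We allow distinct points of a metric space to have distance zero. For a set $S$ of points, $\partial S$ denotes the set of edges with exactly one end in $S$. For an edge vector $x$ we write $c(x)=\sum_e c_ex_e$. For $a>0$, let $\lceil a\rceil_2$ be the smallest number $2^i\ge a$ with $i\in\mathbb Z$, and let $\lceil 0\rceil_2=0$. All input numbers are rational.

**Problem 2.1** (Mixed-Fleet Location Routing with Cross-Docks).

*Input:* a finite metric space $(V,c)$; disjoint sets $\mathcal C,\mathcal F\subseteq V$ of clients and facilities; a nonempty set $\mathcal D\subseteq\mathcal F$ of depots, the other facilities being cross-docks; demands $d_v>0$; opening costs $\phi_h\ge0$ and handling costs $g_h\ge 0$ for $h\in\mathcal F$; vehicle types $k$ with capacities $u_k>0$ and costs per distance $\kappa_k>0$.

*Task:* Find a set $H\subseteq\mathcal F$ of open facilities and a multiset of tours. A tour $T$ has a type $k(T)$ and is a closed walk through its base $h(T)\in H$. It delivers nonnegative amounts to clients and open cross-docks that it visits, and their sum is $\mathrm{load}(T)$. We require that

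1. $\mathrm{load}(T)\le u_{k(T)}$ for every tour $T$,
2. every client $v$ receives $d_v$ in total,
3. every open cross-dock receives the total load of the tours based at it.

The cost to be minimized is
$$\sum_{h\in H}\phi_h+\sum_T\big(\kappa_{k(T)}\,c(T)+g_{h(T)}\,\mathrm{load}(T)\big).$$

Identical tours are output once, together with their multiplicity.

### 2.1 A Lower Bound

As is usual in buy-at-bulk network design (Guha et al., 2009), we first thin out the fleet. Associate with type $k$ the pair $(\lceil\kappa_k\rceil_2,\lceil\kappa_k/u_k\rceil_2)$. Keep one type for each componentwise minimal pair. Number the retained types $1,\dots,K$ so that their pairs $(\sigma_t,\delta_t)$ satisfy
$$\sigma_{t+1}\ge2\sigma_t,\qquad \delta_{t+1}\le\delta_t/2. \tag{1}$$
A retained type $t$ satisfies $\kappa_t\le\sigma_t$ and $\kappa_t\le\delta_tu_t$. For every original type $k$ there is a retained type $t$ with
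$$\sigma_t\le2\kappa_k,\qquad\delta_t\le2\kappa_k/u_k. \tag{2}$$

We trace goods backwards, from the client to the depot. A *route* of client $v$ is a sequence of paths, called *legs*, with strictly increasing types. The first leg starts at $v$, and each further leg starts where the previous one ends. Every leg ends at a facility, and the last one ends at a depot.

The *price* of a leg $Q$ of type $t$ ending at $h$ is $\delta_tc(Q)+g_h$. The price of a route is the sum of the prices of its legs. Let $\mathcal P_v$ be the set of routes of $v$, and let $n_h(P)$ be the number of legs of $P$ that end at $h$. The following program extends the buy-at-bulk relaxation of Garg et al. (2001) and Talwar (2002).

$$
\begin{aligned}
(\mathrm{LP})\quad\min\ &\sum_{h}\phi_hz_h+\sum_t\sigma_t\,c(x^t)+\sum_vd_v\sum_{P\in\mathcal P_v}f_P\,\mathrm{price}(P)\\
\text{s.t. }&\sum_{P\in\mathcal P_v}f_P=1&&\forall v\\
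&\sum_{P\in\mathcal P_v:\ e\text{ lies on the type-}t\text{ leg of }P}f_P\le x^t_e&&\forall v,t,e\\
&\sum_{P\in\mathcal P_v}n_h(P)f_P\le z_h&&\forall v,h\\
&f,x,z\ge0
\end{aligned}
$$

To solve (LP) in polynomial time, take one copy of the complete graph on $V$ for each type. Add arcs $(h,t)\to(h,t')$ for $h\in\mathcal F$ and $t<t'$, and arcs from all copies of depots to a sink. The routes of $v$ are the paths from the copies of $v$ to the sink. Hence (LP) has a compact formulation with one unit flow per client, and path decomposition gives a solution of polynomial support.

**Lemma 2.2.** *The optimal value of (LP) is at most $6\,\mathrm{OPT}$.*

*Proof.* Consider a solution of MLR with driving cost $\Delta$ and handling cost $G$. Assign to each tour $T$ a retained type $t(T)$ satisfying (2).

Whenever $T$ delivers a positive amount to $y$, introduce an arc from $y$ to $h(T)$. Associate with it a path $Q$ from $y$ to $h(T)$ along $T$ with $c(Q)\le c(T)/2$, and give it length $\delta_{t(T)}c(Q)+g_{h(T)}$. The delivered amounts form a flow that carries all demands to the open depots. By (2), this flow costs at most $\Delta+G$.

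Reroute the demands along a shortest-path forest directed towards the open depots, and discard unused vertices. Let $W_y$ be the demand that passes through vertex $y$. Each non-root $y$ has a parent $\pi(y)$, a tour $T_y$, a path $Q_y$ and a type $\tau_y=t(T_y)$, and
$$\sum_yW_y\big(\delta_{\tau_y}c(Q_y)+g_{\pi(y)}\big)\le\Delta+G. \tag{3}$$

Let $\theta(W)$ be the smallest type minimizing $\sigma_t+\delta_tW$. This is nondecreasing in $W$. By (1), $t<\theta(W)$ implies $\sigma_t\le\delta_tW$, and $t>\theta(W)$ implies $\delta_tW\le\sigma_t$.

Replace each $\tau_y$ by the nearest type in the interval $[\theta(W_y),\theta(W_{\pi(y)})]$. Types are now nondecreasing towards the roots. We buy edges as follows, where buying $e$ in type $t$ means setting $x_e^t=1$.

* If $\tau_y$ is unchanged, buy $T_y$ in this type.
* If $\tau_y$ is raised to $\theta=\theta(W_y)$, buy $Q_y$ in type $\theta$. Buying this path and sending $W_y$ along it costs
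$$(\sigma_\theta+\delta_\theta W_y)\,c(Q_y)\le(\sigma_{\tau_y}+\delta_{\tau_y}W_y)\,c(Q_y)\le2\delta_{\tau_y}W_y\,c(Q_y).$$
* If $\tau_y$ is lowered, then all vertices using $T=T_y$ are lowered to the same type $\theta=\theta(W_{h(T)})$. Buy $T$ in this type. Buying $T$ and sending the demand of all these vertices along it costs at most
$$(\sigma_\theta+\delta_\theta W_{h(T)})\,c(T)\le2\sigma_{t(T)}\,c(T).$$

For each client, follow the forest to the root, join consecutive paths of the same type, and remove any cycles that this creates. The result is a route in which no facility ends more than one leg. With $z$ the indicator vector of $H$, we obtain a feasible solution of (LP). By (2) and (3), its value is at most $\phi(H)+4\Delta+2(\Delta+G)$. □

### 2.2 Three Subroutines

The first subroutine opens facilities that are good for all trade-offs between distance and handling cost at once. It is the method of Jain and Vazirani (2001), in the form used for facility location with priorities (Shmoys et al., 2004; Mahdian, 2004).

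Let $\mathcal F'\subseteq\mathcal F$ and $z\ge0$. A *request* is a triple $(v,r,\gamma)$ with $v\in\mathcal C$ for which the set
$$N=\{h\in\mathcal F':c(v,h)\le r,\ g_h\le\gamma\}$$
satisfies $z(N)\ge1/8$.

**Lemma 2.3.** *One can compute in polynomial time a set $H'\subseteq\mathcal F'$ with $\phi(H')\le8\sum_h\phi_hz_h$ such that, for every request $(v,r,\gamma)$, some $h\in H'$ has $c(v,h)\le3r$ and $g_h\le\gamma$.*

*Proof.* It suffices to consider the polynomially many requests in which $r$ is a distance from $v$ and $\gamma$ is a handling cost. Give each request $j$, with set $N_j$, a variable $\omega_j=0$. Call $h$ *tight* if $\sum_{j:h\in N_j}\omega_j=\phi_h$.

Process the requests by nondecreasing radius. Raise $\omega_j$ until $N_j$ contains a tight facility $h_j$; if it already does, $\omega_j$ stays zero. Thus every request with a positive variable whose set contains $h_j$ has radius at most that of $j$.

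Two tight facilities *conflict* if both lie in some $N_j$ with $\omega_j>0$. Scan the tight facilities by nondecreasing handling cost, and open each one that has no conflict with a facility already opened. Each $\omega_j$ contributes to at most one open facility, so
$$\phi(H')\le\sum_j\omega_j\le8\sum_j\omega_jz(N_j)\le8\sum_h\phi_hz_h.$$
Let $j=(v,r,\gamma)$. If $h_j$ is not opened, it conflicts with an open facility $h$ with $g_h\le g_{h_j}\le\gamma$. Then $c(h_j,h)\le2r$, and so $c(v,h)\le3r$. □

The second subroutine builds trees that are long enough to pay for a connection to a depot. It uses the method of Goemans and Williamson (1995); see Nutov (2024) for a general treatment of set families of this kind.

Let $Z\subseteq V$ be a linearly ordered set of terminals with radii $\rho_v\ge0$. Call $S\subseteq V$ *short* if it contains a terminal and its first terminal $v$ satisfies $c(v,p)<\rho_v$ for all $p\in S$.

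**Lemma 2.4.** *Suppose that $y\ge0$ satisfies $y(\partial S)\ge1$ for all short sets $S$. Then one can compute in polynomial time a forest on $V$ with no short component and length at most $2c(y)$.*

*Proof.* Start with no edges. Raise variables $\omega_S$ uniformly for all short components $S$. When an edge $e$ leaving a short component satisfies $\sum_{S:e\in\partial S}\omega_S=c_e$, add it. Since $y(\partial V)=0$, the set $V$ is not short, so this ends with no short component. Then scan the edges in reverse order, and delete each edge whose removal creates no short component. Let $F$ be the result.

The union of two sets that are not short is not short. Hence adding edges to a feasible forest preserves feasibility. Fix a moment of the growth phase, with current edge set $A$. By the deletion rule, removing any edge of $F\setminus A$ from $A\cup F$ creates a short component.

Contract the components of $A$ in $A\cup F$, and consider a tree of the resulting forest with at least one edge. Let $U$ be the set of points that it represents, and let $v$ be the first terminal in $U$. Let $X$ be a leaf that is not short, so that $U\setminus X$ is short. Then either $v\in X$, or $X$ contains all points of $U$ at distance at least $\rho_v$ from $v$. Such points exist because $U$ is not short. Thus at most two leaves are not short.

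If this tree has $n_1$ short nodes and $n_2$ other nodes, the degrees of its short nodes sum to at most $2(n_1+n_2-1)-(2n_2-2)=2n_1$. Integrating over the growth phase gives
$$c(F)=\sum_S\omega_S|F\cap\partial S|\le2\sum_S\omega_S\le2\sum_S\omega_S\,y(\partial S)\le2c(y).\qquad\square$$

The third subroutine produces the tours. It applies tour partitioning (Haimovich and Rinnooy Kan, 1985) once per vehicle type, and plays the role of the merge step in Ravi and Sinha (2006) and Harks et al. (2013).

A *skeleton* consists of a set $H$ of open facilities, a collection of trees and a set of *ports*. Each tree has a type and is rooted at an open depot. Different trees may overlap. A port $q$ belongs to one tree and has a location $p(q)\in\mathcal C\cup H$ on it. It inherits the type $t(q)$ and the root $\mathrm{root}(q)$ of that tree.

A *chain* for client $v$ consists of ports $q_1,\dots,q_k$ of strictly increasing types, followed by an open depot $p_{k+1}$. Writing $p_i=p(q_i)$, we require $p_1=v$ and $p_2,\dots,p_k\in H$. The *length* and the *root cost* of the chain are
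$$\sum_{i=1}^k\big(\delta_{t(q_i)}c(p_i,p_{i+1})+g_{p_{i+1}}\big)\qquad\text{and}\qquad\max_ig_{\mathrm{root}(q_i)}.$$

**Lemma 2.5.** *Let a skeleton be given whose trees of type $t$ have total length $B_t$. Suppose that every client $v$ has a chain of length $\lambda_v$ and root cost $\mu_v$. Then one can compute in polynomial time a solution of MLR of cost at most*
$$\phi(H)+4\sum_t\sigma_tB_t+\sum_vd_v(2\lambda_v+\mu_v).$$

*Proof.* An *exit* of a port $q$ is a pair $(h,q')$ of one of two kinds. Either $h$ is an open depot and $q'=\bot$, or $h$ is an open cross-dock and $q'$ is a port at $h$ of larger type than $q$. Set $\Psi(\bot)=0$. In order of decreasing type, define
$$\Psi(q)=\max\Big\{g_{\mathrm{root}(q)},\ \min_{(h,q')}\big(2\delta_{t(q)}c(p(q),h)+g_h+\Psi(q')\big)\Big\},$$
and fix a minimizing exit for every port. Backward induction along the chain of $v$ shows that its first port has $\Psi\le2\lambda_v+\mu_v$.

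Each port has a *load*, which is an amount still to be delivered to its location. Initially, put $d_v$ on a port at $v$ with minimum $\Psi$. The *potential* is the sum, over all ports, of the load times $\Psi$.

Process the trees by increasing type. For a tree of type $t$, double its edges and list its ports along an Euler tour that starts and ends at the root. Cut their loads, in this order, into groups of size exactly $u_t$ and at most one smaller final group. The *segment* of a full group is the part of the Euler tour between its first and last port. The segment of the smaller group runs from its first port to the end of the Euler tour. The segments have total length at most twice the length of the tree.

For a full group, let $q$ be a port with minimum $\Psi$ among those contributing to it, and let $(h,q')$ be the exit of $q$. Deliver the group by a tour of type $t$ that goes from $h$ to $p(q)$, traverses the segment in both directions and returns to $h$. If $q'\ne\bot$, add $u_t$ to the load of $q'$. Apart from the segment, the tour costs at most $u_t\big(2\delta_tc(p(q),h)+g_h\big)$, including handling. The potential drops by at least $u_t(\Psi(q)-\Psi(q'))$, which covers this amount.

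Deliver the smaller group by a tour of type $t$ based at the root, which traverses its segment in both directions. Every port of the tree has $\Psi$ at least the handling cost of the root. So the drop in potential covers the handling cost of this tour.

Load is only ever added to ports of larger type, so all loads are eventually delivered and the solution is feasible. The segments cost at most $4\sum_t\sigma_tB_t$. All other driving and handling costs are covered by the initial potential. Full groups that lie within one port give identical tours, so the number of distinct tours is linear in the number of ports. □

### 2.3 Algorithm

Fix a feasible solution $(f,x,z)$ of (LP). We regard $f$ as giving each client $v$ a random route. Let $L_v$ be its expected price, and call $\ell_v=\lceil L_v\rceil_2$ the *class* of $v$. All probabilities below can be computed from $f$, so the algorithm is deterministic.

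**Facilities.** Apply Lemma 2.3 once with $\mathcal F'=\mathcal F$ and once with $\mathcal F'=\mathcal D$. Let $H$ be the union of the two sets. Define
$$A_t(v)=\min_{h\in H}\big(\delta_tc(v,h)+g_h\big).$$
This quantity is nonincreasing in $t$, and $A_t(w)\le A_t(v)+\delta_tc(v,w)$ for all $v$ and $w$.

**Itineraries.** Fix a client $v$. For $1\le t\le K+1$, let $r_t$ be the largest distance from $v$ reached by the legs of type less than $t$ of its random route. Set $r_t=0$ if there are no such legs. Define
$$R_t=\min\{r:\Pr[r_t\le r]\ge\tfrac12\},\qquad M_t=4\,\mathbb E[r_t],\qquad \rho_v=\min\{r:\Pr[r_{K+1}\le r]\ge\tfrac14\}.$$
Both $R_t$ and $M_t$ are nondecreasing in $t$, and $R_1=M_1=0$. By Markov's inequality, $\Pr[r_t>M_t]\le1/4$, so $R_t\le M_t$. Also, $\rho_v\le R_{K+1}$.

The price of the route exceeds $8L_v$ with probability at most $1/8$. So with probability at least $1/8$, the route ends at a depot within distance $\rho_v$ whose handling cost is at most $8L_v$. Hence $(v,\rho_v,8L_v)$ is a request for $\mathcal F'=\mathcal D$, and we can fix an open depot $D_v$ with
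$$c(v,D_v)\le3\rho_v,\qquad g_{D_v}\le8L_v. \tag{4}$$

The *itinerary* of $v$ consists of types $t_1<\dots<t_m$ and radii $b_1,\dots,b_m$. Informally, $v$ uses type $t_i$ up to distance $b_i$. If $\rho_v=0$, let $m=1$, $t_1=1$ and $b_1=0$. Otherwise proceed as follows.

1. Set $s_0=0$ and $s_{j+1}=\max\{t\le K+1:R_t\le M_{s_j+1}\}$, until $s_{n+1}=K+1$. This sequence is strictly increasing, and $s_1\le K$ because $R_{K+1}>0$. Call $s_1,\dots,s_n$ *basic*.
2. Call a type $t$ with $s_1<t\le K$ *extra* if $\lceil A_t(v)\rceil_2<\lceil A_{t-1}(v)\rceil_2$.
3. Let $t_1<t_2<\dots$ be the types that are basic or extra, followed by $K+1$. For $t_i\le K$, set $b_i=\max\{R_{t_{i+1}},\,A_{t_i}(v)/\delta_{t_i}\}$.
4. End the itinerary at the first index $m$ with $b_m>\rho_v/2$. It exists because the last radius is at least $R_{K+1}$.

We write $t_i(v)$ and $b_i(v)$ when the client matters, and set $\Lambda_i(v)=\delta_{t_i}b_i$.

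**Trees and ports.** Fix a type $t$. A client $v$ with $t_1(v)=t$ is a *starter*. For it we set $a_t(v)=0$ and $p_t(v)=v$.

A client $v$ with $t_i<t\le t_{i+1}$ for some $i<m$ is a *candidate*. For it we set $a_t(v)=b_i$, and let $p_t(v)$ be a facility attaining $A_{t_i}(v)$.

Scan the candidates in lexicographically nondecreasing order of $(\ell_v,a_t(v))$. Select $v$ unless some previously selected $w$ satisfies
$$c(v,w)\le2a_t(v)+2a_t(w). \tag{5}$$
In that case, call one such $w$ the *leader* of $v$ for type $t$. A selected candidate is its own leader.

Let $Z_t$ consist of the starters and the selected candidates, ordered by nondecreasing class. Apply Lemma 2.4 to $Z_t$ with the radii $\rho_v$. Every component that contains a terminal becomes a tree of type $t$. If $w$ is its first terminal, attach $D_w$ to $w$ and make it the root. For each of its terminals $v$, attach $p_t(v)$ to $v$ and create a port there, *owned* by $v$. A point that is already on the tree needs no new edge.

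> **Algorithm 1:** Algorithm for MLR.
>
> **Input:** An instance of MLR.
> **Output:** A feasible solution.
>
> **LP phase:** Thin out the fleet and solve (LP).
>
> **Facility phase:** Compute $H$ by two applications of Lemma 2.3.
>
> **Itinerary phase:** Compute the depot $D_v$ and the itinerary of every client $v$.
>
> **Tree phase:** For every type $t$, compute $Z_t$, apply Lemma 2.4, and attach roots and ports.
>
> **Merge phase:** Turn the skeleton into tours by Lemma 2.5.

### 2.4 Analysis

We first show that each client can pay for its itinerary.

**Lemma 2.6.** *The itinerary of every client $v$ satisfies:*

*(a) $R_{t_1}=0$ and $\rho_v\le2b_m$. For $i<m$, we have $R_{t_{i+1}}\le b_i\le\rho_v/2$.*

*(b) For $i<m$ and $t_i\le t<t_{i+1}$, we have $A_{t_i}(v)\le\min\{\Lambda_i(v),\,2A_t(v)\}$.*

*(c) $\sum_{i=1}^m\Lambda_i(v)\le88L_v$.*

*Proof.* The case $\rho_v=0$ is immediate, so let $\rho_v>0$. Part (a) follows from the construction. So does (b), because $\lceil A_t(v)\rceil_2$ is constant for $t_i\le t<t_{i+1}$.

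For (c), write $L_v=L'+L''$, where $L''$ is the expected handling part of the price. The radius $r_{t+1}$ is at most the total length of the legs of type at most $t$. By (1), $\sum_{t\ge s}\delta_t\le2\delta_s$. Therefore
$$\sum_{t=1}^K\delta_tM_{t+1}\le8L'. \tag{6}$$

For $1\le j\le n$, let $\mathcal E_j$ be the event
$$M_{s_{j-1}+1}<r_{s_j+1}\le M_{s_j+1}.$$
By the maximality of $s_j$, we have $R_{s_j+1}>M_{s_{j-1}+1}$. So the first inequality holds with probability more than $1/2$, and $\Pr[\mathcal E_j]\ge1/4$.

On $\mathcal E_j$, the route has a leg of type at most $s_j$. Let $h_j$ be the facility at which the last such leg ends, so that $c(v,h_j)\le M_{s_j+1}$. If $\mathcal E_j$ and $\mathcal E_{j'}$ both occur with $j<j'$, then $r_{s_j+1}<r_{s_{j'}+1}$, so the two legs are different. Hence the numbers $\gamma_j=\mathbb E[\mathbf 1_{\mathcal E_j}\,g_{h_j}]$ satisfy $\sum_j\gamma_j\le L''$.

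By Markov's inequality, the event that $\mathcal E_j$ occurs and $g_{h_j}\le8\gamma_j$ has probability at least $1/8$. Thus $(v,M_{s_j+1},8\gamma_j)$ is a request for $\mathcal F'=\mathcal F$, and
$$A_{s_j}(v)\le3\delta_{s_j}M_{s_j+1}+8\gamma_j.$$
Together with (6), this gives $\sum_jA_{s_j}(v)\le24L_v$.

The values $\lceil A_t(v)\rceil_2$ of the extra types are distinct and smaller than $\lceil A_{s_1}(v)\rceil_2$. Their sum is therefore at most $2A_{s_1}(v)\le48L_v$. It follows that $\sum_iA_{t_i}(v)\le72L_v$.

Finally, if $s_j\le t_i<s_{j+1}$, then $R_{t_{i+1}}\le R_{s_{j+1}}\le M_{s_j+1}$. By (1) and (6),
$$\sum_i\delta_{t_i}R_{t_{i+1}}\le2\sum_j\delta_{s_j}M_{s_j+1}\le16L_v.$$
Adding the two bounds proves (c). □

Part (b) shows that a candidate $v$ for type $t$, with $t_i<t\le t_{i+1}$, satisfies
$$c(v,p_t(v))\le a_t(v),\qquad g_{p_t(v)}\le\min\{\Lambda_i(v),\,2A_{t-1}(v)\}. \tag{7}$$
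The bound $2A_{t-1}(v)$ depends only on $t$ and the location of $v$. Obtaining it is the purpose of the extra types.

Next we bound the trees. Let $x^{\ge t}=\sum_{s\ge t}x^s$ and $X_t=c(x^{\ge t})$.

**Lemma 2.7.** *The hypothesis of Lemma 2.4 holds in the tree phase, and the trees of type $t$ have total length at most $68X_t$.*

*Proof.* Write $a(v)=a_t(v)$. Let $v\in Z_t$ have $\rho_v>0$; this includes all selected candidates. By Lemma 2.6(a), $R_t\le a(v)\le\rho_v/2$.

Call the route of $v$ *crossing* if $r_t\le a(v)$ and $r_{K+1}\ge\rho_v$. This has probability at least $1/2-1/4=1/4$. In a crossing route, the legs of type at least $t$ form a walk that starts within distance $a(v)$ of $v$ and reaches distance at least $\rho_v$.

We claim that
$$\sum_{v\text{ selected}}a(v)\le4X_t. \tag{8}$$
For selected $v$ and $a(v)\le r<2a(v)$, every crossing walk of $v$ leaves the closed ball of radius $r$ around $v$. So the cut of this ball has $x^{\ge t}$-value at least $1/4$. We integrate over $r$ and sum over $v$. It remains to check that an edge $pp'$ is cut for a set of radii of total measure at most $c(p,p')$.

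By the selection rule, a point lies within distance $2a(v)$ of at most one selected $v$. If only one selected $v$ has balls that cut the edge, the measure is at most $|c(v,p)-c(v,p')|\le c(p,p')$. Otherwise there are two, say $v$ near $p$ and $w$ near $p'$. The measure is then at most
$$2a(v)-c(v,p)+2a(w)-c(w,p')\le c(p,p').$$
This proves (8).

For each selected $v$, condition its route on being crossing. Let $y^v$ be the expected incidence vector of the edge from $v$ to the start of the crossing walk, with no edge if the walk starts at $v$. Then $c(y^v)\le a(v)$. Put $y=4x^{\ge t}+\sum_vy^v$, so that $c(y)\le8X_t$.

Let $S$ be short with first terminal $v$, so that $\rho_v>0$. Every crossing walk of $v$, extended by the edge from $v$ to its start, leaves $S$. For a starter, use the whole route instead if its legs of smaller type are absent; in general those legs stay at distance zero from $v$, so we define $y^v$ for starters in the same way, at no cost, and include it in $y$. Taking conditional expectations gives $y(\partial S)\ge1$.

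By Lemma 2.4, the forest has length at most $16X_t$. A component with first terminal $w$ is not short, so it has length at least $\rho_w$. By (4), the edges to the roots add at most $48X_t$. By (7) and (8), the edges to the ports add at most $4X_t$. □

It remains to find a cheap chain for every client. The chain follows the client's own itinerary as long as the leaders are of the same class. If this fails, it switches to the itinerary of a client of smaller class.

**Lemma 2.8.** *Every client $v_0$ has a chain of length at most $6624L_{v_0}$ and root cost at most $16L_{v_0}$.*

*Proof.* We build the chain step by step. We maintain a current port, of type $t$ and location $p$, and a client $v$ called the *guide*, such that $t$ lies between the first and last type of the itinerary of $v$. Initially $v=v_0$, and the port is the one that $v_0$ owns as a starter.

Call $\delta_tc(p,v)$ the *debt*; it is initially zero. The *charge* of a step is its contribution to the length of the chain plus the increase of the debt. A step to a port of type $t'$ at $p'$, with new guide $v'$, has charge at most
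$$\delta_tc(v,p')+g_{p'}+\delta_{t'}c(p',v'). \tag{9}$$

Let $i\le m$ be the largest index with $t_i(v)\le t$. If $i<m$, then $v$ is a candidate with radius $b_i=b_i(v)$ for every type in $(t,t_{i+1}]$. Call such a type *plain* if the leader of $v$ for it has class $\ell_v$. There are three cases.

*Case 1: $i=m$.* End the chain at $D_v$ and set the debt to zero. By (4) and Lemma 2.6(a), the charge is at most $6\Lambda_m(v)+8L_v$.

*Case 2: $i<m$ and some type in $(t,t_{i+1}]$ is plain.* Let $t'$ be the largest such type, and let $w$ be the leader of $v$ for it. Move to the type-$t'$ port of $w$, at $p'=p_{t'}(w)$, and keep the guide.

The scanning order gives $a_{t'}(w)\le b_i$. By (5) and (7), $c(v,w)\le4b_i$ and $c(v,p')\le5b_i$. Since $t'-1\ge t_i=t_i(v)$,
$$g_{p'}\le2A_{t'-1}(w)\le2A_{t_i}(w)\le2\big(A_{t_i}(v)+4\delta_{t_i}b_i\big)\le10\Lambda_i(v).$$
By (9), the charge is at most $(5+10+\tfrac52)\Lambda_i(v)\le18\Lambda_i(v)$.

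*Case 3: $i<m$ and no type in $(t,t_{i+1}]$ is plain.* Let $w$ be the leader of $v$ for type $t+1$. Its class is smaller than $\ell_v$, so $\ell_w\le\ell_v/2$. Move to the type-$(t+1)$ port of $w$, at $p'$, and make $w$ the guide.

We have $a_{t+1}(w)=b_j(w)$ for a non-final index $j$ with $t_j(w)\le t$. By (5) and (7),
$$c(v,p')\le2b_i+3b_j(w),\qquad c(p',w)\le b_j(w),\qquad g_{p'}\le\Lambda_j(w).$$
By (9), the charge is at most $2\Lambda_i(v)+5\Lambda_j(w)$.

The type increases in Cases 2 and 3, so the process ends. The length of the chain equals the sum of the charges.

After Case 2, either $i$ increases or Case 3 follows. Thus Case 2 occurs at most once for each guide and index. Each $\Lambda_i(v)$ of a guide $v$ is therefore charged with total coefficient at most $5+18+2=25$. By Lemma 2.6(c), the total charged to $v$ is at most $(25\cdot88+8)L_v=2208L_v$.

The class at least halves from one guide to the next. So the values $L_v$ of all guides sum to at most $L_{v_0}+\ell_{v_0}\le3L_{v_0}$. This gives the bound on the length.

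Every port of the chain is owned by a client of class at most $\ell_{v_0}$. The first terminal $w$ of its tree has no larger class. By (4), the root has handling cost at most $8L_w\le8\ell_{v_0}\le16L_{v_0}$. □

**Theorem 2.9.** *Every feasible solution of (LP) can be rounded in polynomial time to a solution of MLR that costs at most $13\,264$ times its value. In particular, Algorithm 1 is a deterministic $80\,000$-approximation algorithm for MLR (Problem 2.1).*

*Proof.* By Lemma 2.3, $\phi(H)\le16\sum_h\phi_hz_h$. By (1), $\sum_t\sigma_tX_t\le2\sum_t\sigma_tc(x^t)$. Lemmas 2.5, 2.7 and 2.8 now bound the cost by
$$16\sum_h\phi_hz_h+544\sum_t\sigma_tc(x^t)+13\,264\sum_vd_vL_v.$$
The second statement follows from Lemma 2.2, since $6\cdot13\,264<80\,000$. □

## 3 Extended Models

### 3.1 Facility costs, penalties and groups

The *throughput* of a facility is the total load of the tours based at it. In the following variants, everything not mentioned is as in Problem 2.1.

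**Corollary 3.1.** *Let $\alpha=80\,000$. The following variants of MLR have deterministic approximation algorithms with the stated factors.*

1. *Factor $\alpha$, if the cost of an open facility is the minimum of a given list of affine functions of its throughput, with nonnegative coefficients.*
2. *Factor $2\alpha$, if facility $h$ has a soft capacity $U_h$, so that throughput $W$ costs $\phi_h\lceil W/U_h\rceil+g_hW$.*
3. *Factor $2\alpha$, if each client may be left unserved for a given penalty.*
4. *Factor $\Gamma\alpha$, if the clients are partitioned into groups of size at most $\Gamma$ and one client of each group must be served.*

*Proof.* For 1, use one copy of the facility for each affine function, all at the same location. Merging the copies afterwards does not increase the cost, by subadditivity.

For 2, add $\phi_h/U_h$ to the handling cost. For $W>0$ we have $\lceil W/U_h\rceil\le1+W/U_h\le2\lceil W/U_h\rceil$.

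For 3 and 4, let the routes of $v$ in (LP) have a variable total weight $\eta_v\in[0,1]$. In 3, add $1-\eta_v$ times the penalty of $v$ to the objective, and serve the clients with $\eta_v\ge1/2$. In 4, require the weights in each group to sum to one, and serve a client of largest weight in each group, as in Glicksman and Penn (2008) and Harks et al. (2013).

Lemma 2.2 remains valid for both programs. Normalize the routes of the served clients, and multiply $x$ and $z$ by $2$ or $\Gamma$, respectively. Then apply Theorem 2.9. In 3, the penalties paid are at most twice those in the objective. □

### 3.2 Lower bound for site-dependent fleets

Our algorithm inserts transfers to types that the fractional solution may not use at all. It thus relies on every type being available at every facility. This assumption cannot simply be dropped.

Suppose that each facility *admits* a given set of types, and that a tour may be based at a facility, or deliver to it, only if its type is admitted there.

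**Proposition 3.2.** *There is a constant $\beta>0$ such that this variant has no $\beta\log|\mathcal C|$-approximation algorithm unless $P=NP$. This holds even with one depot and no handling costs.*

*Proof.* Take a set cover instance with elements $1,\dots,n$ and $m$ sets, and put $M=2nm$. Type $k\in\{1,\dots,n+1\}$ has $\kappa_k=M^k$ and $u_k=M^{2k}$.

All facilities lie at the center of a star. The depot is free and admits only type $n+1$. For each set $S$ there is a cross-dock of opening cost $1$ that admits the types in $S\cup\{n+1\}$. Client $k\le n$ is a leaf at distance $M^{-k}/(2n)$ from the center, with demand $M^{2k}$.

A cover with $j$ sets gives a solution of cost $j+1$, in which client $k$ is served by one tour of type $k$. Conversely, suppose that no open cross-dock admits some type $k\le n$. A tour of larger type that visits client $k$ costs at least $M/n=2m$. Tours of smaller types cost at least $M^{1-2k}/n$ per unit delivered to this client, which is again $2m$ in total.

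So every solution either opens a cover or costs more than $m$. In both cases we obtain a cover whose size is at most the cost. The claim follows because set cover is $NP$-hard to approximate within some constant multiple of $\log n$ (Raz and Safra, 1997). □

## 4 The Value of Cross-Docking for Identical Vehicles

We return to the model in Section 5 of Harks et al. (2013). There is one vehicle type, of capacity $u$, and there are no handling costs. A *facility tour* is based at an open depot. A *consolidation tour* is based, free of charge, at an arbitrary client called its *hub*, and facility tours bring its load to the hub. Clients may be served by tours of both kinds, and deliveries may be split.

Let $\mathrm{OPT}_{\mathrm{CD}}$ be the optimal cost in this model, and let $\mathrm{OPT}_{\mathrm{CLR}}$ be the optimal cost without consolidation tours.

**Theorem 4.1.** *In this model, $\mathrm{OPT}_{\mathrm{CLR}}\le\frac32\,\mathrm{OPT}_{\mathrm{CD}}$. No smaller constant is valid, even for a single depot without opening cost.*

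*Proof.* Consider a solution with cross-docking, and discard empty consolidation tours. Let $y_{TC}$ be the amount that facility tour $T$ supplies to consolidation tour $C$. As in the rounding of fractional assignments (Lenstra et al., 1990), shift $y$ around cycles until its support is a forest. This does not change the load of any tour. Root each component at a facility tour.

We eliminate each consolidation tour $C$ in one of two ways.

* *Sharing.* Each supplier $T$ makes a detour along $C$ when it reaches the hub. There it makes the fraction $y_{TC}/\mathrm{load}(C)$ of every delivery of $C$.
* *Copying a supplier $T$.* A new vehicle follows $T$, makes a detour along $C$, and carries only the load of $C$. The old suppliers no longer carry this load.

Both operations respect the vehicle capacity. If $C$ has no child in the forest, use sharing. If it has one child, use sharing or copy that child, each with probability $1/2$. If it has at least two children, copy one of them chosen uniformly at random.

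In these three cases, $C$ is traversed $1$, $3/2$ and $1$ times in expectation. A facility tour has at most one parent, so it is copied with probability at most $1/2$. The open depots do not change. This proves the upper bound.

For the lower bound, let $u=1$ and $k\ge2$. Join the depot to a vertex $h$ by $2(k+1)$ internally disjoint paths, each with $k$ edges of length $1/k$. The inner vertices and $h$ are *small* clients, with positive demands of total at most $1/(k+1)$. Attach $k$ *large* clients of demand $1$ to $h$ by edges of length $1$.

With cross-docking, use $k+1$ facility tours. Each serves the small clients on two of the paths and brings $k/(k+1)$ further units to $h$. Then $k$ consolidation tours serve the large clients. The cost is $4k+2$.

Without cross-docking, view the tours as closed walks in this graph. Call a tour *dedicated* if it delivers the whole demand of a large client. Such a tour delivers nothing else and has length at least $4$. Every other large client is visited by at least two non-dedicated tours, which together spend length at least $4$ on its edge.

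The non-dedicated tours also connect all small clients to the depot. They therefore use all but at most one edge of each of the $2(k+1)$ paths. The total cost is at least
$$4k+2(k+1)(1-1/k)=6k-2/k.$$
The ratio tends to $3/2$ as $k\to\infty$. □

## 5 Summary & Outlook

We have shown that depots, cross-docks, vehicle types and tours can be chosen together within a constant factor of the optimum. This holds for any number of vehicle types and transfers, provided that deliveries may be split, facilities are uncapacitated, tour costs are proportional to distance, and all types are available everywhere. With identical vehicles and one transfer, cross-docking saves at most one third of the cost. With two vehicle types, the example in the introduction shows that it can save almost all of it.

Our constant is far too large to serve as a practical guarantee, and we have not tested the algorithm. It would be useful to know the true integrality gap of (LP).

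Several natural models are not covered by Theorem 2.9. These include type-dependent fixed charges per tour, hard facility capacities, a strict limit on the number of transfers, and networks in which all goods must pass through a prescribed sequence of echelons. Proposition 3.2 also leaves open the case in which a facility can receive every vehicle type but dispatch only some. Finally, one may ask for the exact analogue of Theorem 4.1 when consolidation tours can supply one another.
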